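# How To Learn a Forster Transform: Nearly Linearly Many Samples Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Forster transform of a distribution on $\mathbb{R}^d$ is a linear map after which the normalized data is isotropic. For elliptical distributions, $\Theta(d/\varepsilon^2)$ samples are necessary and sufficient to learn one with spectral error $\varepsilon$. For arbitrary distributions, the best bound we know of is $\widetilde O(d^3/\varepsilon^2)$, by uniform convergence.

We give an algorithm that uses $\widetilde O(d/\varepsilon^2)$ samples for every distribution that has a Forster transform. This is optimal up to logarithmic factors, and it does not depend on any condition number or bit complexity. We also show that an arbitrary approximate Forster transform of the sample can need $\Omega(d^2)$ samples to generalize.

## 1 Introduction

For an invertible matrix $A$ and a vector $x\neq 0$, write $x^A = Ax/\|Ax\|$. We call $A$ an *$\varepsilon$-Forster transform* of a distribution $P$ on $\mathbb{R}^d\setminus\{0\}$ if

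$$(1-\varepsilon)I \;\preceq\; M_P(A) \stackrel{\rm def}{=} d\cdot \mathbb{E}_{x\sim P}\big[x^A (x^A)^\top\big] \;\preceq\; (1+\varepsilon) I .$$

Such transforms exist under very weak conditions [3, 7, 22]. For instance, it is enough that every hyperplane through the origin has probability zero.

There is a substantial literature on *computing* a Forster transform of a given point set [6, 11, 13]. In learning applications, however, the point set is a sample, and the transform is then applied to new data. We study the resulting statistical question: how many samples are needed to find a Forster transform of $P$ itself?

To our knowledge, the answer was only known to lie between $d/\varepsilon^2$ and about $d^3/\varepsilon^2$. We close this gap up to logarithmic factors.

**Motivation.** The question arises in at least two places.

- Forster transforms create margin. If $A$ is a $\frac12$-Forster transform, then for every unit vector $w$ we have $|\langle w,x^A\rangle|\ge \frac1{2\sqrt d}$ with probability at least $\frac1{4d}$. This property underlies distribution-free algorithms for active learning [12], for learning with noise [5, 6], for functions of halfspaces [2], and for learning under distribution shift [15].
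- If $A$ is an exact Forster transform, then $(A^\top A)^{-1}$ is Tyler's scatter matrix [22], a standard replacement for the covariance of heavy-tailed data. Its sharp finite-sample theory assumes an elliptical model. It is natural to ask what can be guaranteed with no model.

### 1.1 Review: Prior Work on Forster Transforms from Samples

**Elliptical distributions.** Tyler's M-estimator is the exact Forster transform of the sample. When $P$ is elliptical, Franks and Moitra [9] proved that it has spectral error $\varepsilon$ with $O(d\log^2 d/\varepsilon^2)$ samples. Lau and Ramachandran [16] removed the logarithms.

These analyses show that the estimate is close to the true transform. That is impossible in general. If $P$ consists of $d$ very tight clusters, an undetectable change in their weights can move the exact transform arbitrarily far.

**Arbitrary distributions.** Diakonikolas, Kane and Tzamos [5] pass from the sample to the distribution by a VC argument. The level sets of $x\mapsto\langle v,x^A\rangle^2$ are quadrics, which have VC dimension $O(d^2)$, and the expectations to be estimated are about $1/d$. This route gives $O(d^4/\varepsilon^2)$ samples, or $\widetilde O(d^3/\varepsilon^2)$ with relative deviation bounds [17].

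### 1.2 Our Results

| distributions | method | samples | |
|---|---|---|---|
| elliptical | Tyler's M-estimator | $O(d/\varepsilon^2)$ | [9, 16] |
| arbitrary | plug-in, VC analysis | $\widetilde O(d^3/\varepsilon^2)$ | as in [5], with [17] |
| arbitrary | plug-in, new analysis | $\widetilde O(d^2/\varepsilon^2)$ | Theorem 1 |
| arbitrary | `LearnForster` | $\widetilde O(d/\varepsilon^2)$ | Theorem 2 |
| Gaussian | lower bound | $\Omega(d/\varepsilon^2)$ | Theorem 3 |

Table 1: Sample complexity of an $\varepsilon$-Forster transform, assuming that a transform exists.

**Approach 1: Plug-in.** The obvious method runs any approximate Forster algorithm on the sample. We determine how its cost depends on $d$.

**Theorem 1** (informal). *With $\widetilde O(d^2/\varepsilon^2)$ samples, every $\varepsilon$-Forster transform of the sample is a $2\varepsilon$-Forster transform of $P$. With $o(d^2)$ samples, some of them can have unbounded error.*

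**Approach 2: Recursive regularization.** With only $\widetilde O(d/\varepsilon^2)$ samples, the plug-in method is still accurate *on average* over every subspace of dimension at least $d/2$. We keep its output, draw a fresh batch, and solve again with a trace-norm penalty on the logarithm of the correction. Two facts drive the analysis.

- If the current transform is accurate on average over all subspaces of dimension at least $k$, then the penalized correction changes at most $2k$ directions.
- Such a correction generalizes on all subspaces of dimension at least $k/2$. This holds even though it has about $kd$ parameters and can be arbitrarily ill-conditioned.

After $\lceil\log_2 d\rceil$ rounds we reach $k=1$, which is the spectral guarantee.

**Theorem 2** (informal). *If $P$ has a Forster transform, `LearnForster` finds an $\varepsilon$-Forster transform of $P$ from $\widetilde O(d/\varepsilon^2)$ samples.*

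The algorithm is efficient, and the conditioning of $P$ affects only its running time. A standard Fano argument shows that the rate cannot be improved.

**Theorem 3** (informal). *$\Omega(d/\varepsilon^2)$ samples are necessary, even for Gaussians.*

*Remark* 1.1. The matrix $M_P(A)-I$ is the gradient of Tyler's objective; see (4.1). Our outer loop is a form of the recursive regularization that Allen-Zhu [1] introduced for finding small Euclidean gradients, and that Foster et al. [8] combined with empirical risk minimization. Their bounds scale with the Euclidean variance of the gradient, which is about $d^2$ here, and they depend on a condition number. We use a different regularizer and measure progress by rank instead of distance.

### 1.3 Roadmap

Sections 2 and 3 give the tools and definitions. Section 4 analyzes one regularized solve, and Section 5 shows that its output generalizes. Section 6 proves Theorem 2. The appendices contain further related work, Theorems 1 and 3, and two deferred proofs.

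## 2 Preliminaries

We assume $d\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_1(A)\ge\dots\ge\sigma_d(A)$ for the singular values, and $\kappa(A)=\sigma_1(A)/\sigma_d(A)$. All projections are orthogonal. Note that $(x^B)^A=x^{AB}$.

A *$t$-cover* of a function class on $N$ points is a subset of $\mathbb{R}^N$ that approximates the value vector of every function within $t$ in the sup norm.

We use the following form of the matrix Bernstein inequality [20, Theorem 1.4].

**Lemma 2.1.** *Let $y_1,\dots,y_n\in\mathbb{R}^d$ be i.i.d. with $\|y_i\|^2\le d$ and $\|\mathbb{E}\,y_1y_1^\top\|\le2$. For $\theta\in(0,1]$,*
$$\Pr\Big[\big\|\tfrac1n\textstyle\sum_i y_iy_i^\top-\mathbb{E}\,y_1y_1^\top\big\|>\theta\Big]\le 2d\,e^{-n\theta^2/(5d)} .$$

The next lemma is Warren's theorem, in the form given by Goldberg and Jerrum [10].

**Lemma 2.2.** *Any $s\ge p$ polynomials of degree at most $\Delta\ge1$ in $p$ real variables take at most $(8e\Delta s/p)^p$ sign patterns in $\{-,0,+\}^s$.*

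Our regularizer is $\rho(A)\stackrel{\rm def}{=}\sum_i|\log\sigma_i(A)|$. It satisfies $\rho(A^{-1})=\rho(A)$.

**Fact 2.3.** $\rho(AB)\le\rho(A)+\rho(B)$.

*Proof.* We have $\sum_i(\log\sigma_i)_+=\max_{0\le j\le d}\log(\sigma_1\cdots\sigma_j)$. Each product $\sigma_1\cdots\sigma_j$ is submultiplicative, since it is the norm of the $j$-th exterior power. Apply this to $AB$ and to its inverse. ∎

**Fact 2.4.** *Let $B$ be invertible, and let $\Pi$ and $\Pi'$ project onto its top $j$ left and right singular vectors. Then $\|\Pi u^B\|\ge\|\Pi' u\|$ for every unit vector $u$. For the bottom $j$ singular vectors, the inequality is reversed.*

*Proof.* We have $\|\Pi Bu\|\ge\sigma_j\|\Pi'u\|$ and $\|(I-\Pi)Bu\|\le\sigma_j\|(I-\Pi')u\|$. The second statement follows by taking complements. ∎

## 3 Problem Formalization

We are given $\alpha\in[0,\frac14]$, $\varepsilon\in(0,\frac14]$, $\delta\in(0,\frac12)$, and i.i.d. samples from $P$. Our only assumption is that

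$$P \text{ has an } \alpha\text{-Forster transform } A^\circ . \tag{3.1}$$

The goal is to output an $(\alpha+\varepsilon)$-Forster transform with probability at least $1-\delta$. The algorithm knows nothing about $A^\circ$. We count running time in exact arithmetic operations and $d\times d$ eigendecompositions.

For a sample $X$, the matrix $M_X(A)$ refers to the uniform distribution on $X$. The first definition below measures progress. The second describes the corrections that we make.

**Definition 3.1.** *A symmetric matrix $M$ is **$(k,\eta)$-balanced** if $|\operatorname{tr}\Pi(M-I)|\le\eta\cdot\operatorname{rank}\Pi$ for every projection $\Pi$ of rank at least $k$.*

Every $M_P(A)$ has trace $d$, so it is $(d,0)$-balanced. At the other extreme, $M$ is $(1,\eta)$-balanced exactly when $\|M-I\|\le\eta$.

**Definition 3.2.** *Let $X=(u_1,\dots,u_n)$ be unit vectors and $k\in[d]$. An invertible $A$ is a **$k$-update** of $X$ if*

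1. *$\|M_X(A)-I\|\le\frac12$,*
2. *$\operatorname{rank}(A^\top A-I)\le2k$, and*
3. *at most $4kn/d$ indices $i$ have $\|Au_i\|\notin[\frac12,2]$.*

## 4 One Regularized Solve

For unit vectors $X=(u_1,\dots,u_n)$ and a weight $\lambda>0$, define

$$F(A)=\frac dn\sum_{i=1}^n\log\|Au_i\|-\log|\det A| \qquad\text{and}\qquad G(A)=F(A)+\lambda\rho(A). \tag{4.1}$$

Both functions depend only on $A^\top A$. For symmetric $H$, the derivative of $F(e^{tH}A)$ at $t=0$ is $\operatorname{tr}H(M_X(A)-I)$. The following procedure finds an approximate stationary point of $G$.

---
**Algorithm 1** `Scale`$(X,\lambda,\theta)$

1. Set $\gamma\leftarrow\theta/6$ and $A\leftarrow I$.
2. Repeat:
   - Let $E= M_X(A)-I$. Let $V_+$ and $V_-$ be spanned by the eigenvectors of $A$ with eigenvalues $\ge e^{\gamma}$ and $\le e^{-\gamma}$, respectively.
   - If a unit $v$ has $v^\top Ev>\lambda+\theta$, or a unit $v\in V_+$ has $v^\top Ev>-\lambda+\theta$, set $t\leftarrow-\gamma$.
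   - Otherwise, if a unit $v$ has $v^\top Ev<-\lambda-\theta$, or a unit $v\in V_-$ has $v^\top Ev<\lambda-\theta$, set $t\leftarrow\gamma$.
   - Otherwise, exit the loop.
   - Set $B\leftarrow e^{tvv^\top}A$ and $A\leftarrow(B^\top B)^{1/2}$.
3. Return $\bar A$, obtained from $A$ by replacing every eigenvalue in $(e^{-\gamma},e^\gamma)$ by $1$.
---

The matrix $A$ is always positive definite, and each test is an eigenvalue computation.

**Lemma 4.1.** *Let $k\in[d]$, $\eta\ge0$ and $\theta>0$ with $\eta+5\theta\le\frac12$, and let $\lambda=\eta+2\theta$. Suppose that $M_X(I)$ is $(k,\eta)$-balanced and that $\|M_X(A_*)-I\|\le\eta$ for some invertible $A_*$. Then*

*(a) `Scale`$(X,\lambda,\theta)$ stops after at most $24\,d\,\theta^{-2}\log\kappa(A_*)$ updates;*

*(b) $\|M_X(\bar A)-I\|\le\eta+5\theta$;*

*(c) $\bar A$ is a $k$-update of $X$; and*

*(d) $\kappa(A_*\bar A^{-1})\le5\theta^{-2}\kappa(A_*)$.*

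*Proof.* (a) Consider one update. Let $c=-\lambda$ if $v$ came from a test on $V_\pm$, and $c=\lambda$ otherwise. We claim that $\lambda(\rho(B)-\rho(A))\le c\gamma$.

For $c=\lambda$ this is Fact 2.3. If $v\in V_+$ and $t=-\gamma$, only the diagonal block on $V_+$ changes. Its singular values stay at least $1$ and its determinant is multiplied by $e^{-\gamma}$, so $\rho$ drops by exactly $\gamma$. The case of $V_-$ is symmetric.

Writing $\mu=v^\top Ev\ge-1$, we get

$$G(B)-G(A)\overset{①}{\le}\tfrac12(e^{2t}-1)(1+\mu)-t+c\gamma\overset{②}{\le}t\mu+2\gamma^2(1+\mu)+c\gamma\overset{③}{\le}-\gamma\theta+3\gamma^2=-\frac{\theta^2}{12}.$$

Here ① uses $\|Bu\|^2/\|Au\|^2=1+(e^{2t}-1)\langle v,u^A\rangle^2$ and $\log(1+x)\le x$. Step ② uses $e^x\le1+x+x^2$ for $|x|\le1$. For ③, the expression is monotone in $\mu$, so it is at most its value at the threshold $\mu=-\operatorname{sign}(t)(c+\theta)$. That threshold has absolute value at most $\frac12$.

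It remains to bound $G$ from below. Rescale $A_*$ so that $\sigma_d(A_*)=1$. For any invertible $A$, write $AA_*^{-1}=Oe^H$ with $O$ orthogonal and $H$ symmetric. Jensen's inequality gives $\log\|e^Hz\|\ge z^\top Hz$ for unit $z$. Hence

$$F(A)-F(A_*)\ge\operatorname{tr}H(M_X(A_*)-I)\ge-\lambda\rho(AA_*^{-1})\ge-\lambda\rho(A)-\lambda\rho(A_*).$$

Therefore $G(A)\ge F(A_*)-\lambda\rho(A_*)\ge-2d\log\kappa(A_*)$. Since $G(I)=0$, part (a) follows.

From now on, $A$, $E$ and $V_\pm$ denote the values at exit, and $\Pi_\pm$ are the projections onto $V_\pm$. The exit condition says that

$$\|E\|\le\eta+3\theta,\qquad E\preceq-(\eta+\theta)I\text{ on }V_+,\qquad E\succeq(\eta+\theta)I\text{ on }V_- . \tag{4.2}$$

(b) We have $\bar A=DA$ for a symmetric $D$ with eigenvalues in $[e^{-\gamma},e^\gamma]$. Thus $M_X(\bar A)$ lies between $e^{-2\gamma}DM_X(A)D$ and $e^{2\gamma}DM_X(A)D$. So the extreme eigenvalues change by a factor of at most $e^{4\gamma}\le1+\theta$, and (4.2) gives (b).

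(c) Property 1 follows from (b). By Fact 2.4 and (4.2),

$$\operatorname{tr}\Pi_+(M_X(I)-I)\le\operatorname{tr}\Pi_+E\le-(\eta+\theta)\dim V_+ .$$

Since $M_X(I)$ is $(k,\eta)$-balanced, this forces $\dim V_+<k$. In the same way $\dim V_-<k$. As $\bar A$ is the identity on $(V_+\oplus V_-)^\perp$, property 2 follows.

For property 3 there are two kinds of indices.

- If $\|\bar Au_i\|<\frac12$, then $\|(I-\Pi_-)u_i\|<\frac12$, so $\|\Pi_-u_i\|^2>\frac34$. Enlarging $\Pi_-$ to a projection of rank $k$ shows that $\operatorname{tr}\Pi_-M_X(I)\le\frac32k$. Hence there are at most $2kn/d$ such indices.
- If $\|\bar Au_i\|>2$, then $\|\Pi_+u_i^{\bar A}\|^2>\frac34$, because $\|(I-\Pi_+)\bar Au_i\|\le1$. Since $\operatorname{tr}\Pi_+M_X(\bar A)\le\frac32k$, there are at most $2kn/d$ such indices.

(d) Let $W=AA_*^{-1}$, and let $Wx=\sigma y$ be its top singular pair. Since $u^A=(u^{A_*})^W$, Fact 2.4 gives $y^\top Ey\ge x^\top(M_X(A_*)-I)x\ge-\eta$. On the other hand, with $\zeta=\|(I-\Pi_+)y\|$, (4.2) gives

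$$y^\top Ey\le-(\eta+\theta)(1-\zeta^2)+2\|E\|\zeta\le-\eta-\theta+2\zeta .$$

Thus $\zeta\ge\theta/2$, and so $\|A^{-1}y\|\ge e^{-\gamma}\theta/2$. From $A_*^{-1}x=\sigma A^{-1}y$ we obtain $\sigma_1(W)\le2e^\gamma\|A_*^{-1}\|/\theta$.

For the bottom singular pair, the same argument gives $\|(I-\Pi_-)y\|\ge\theta/2$, and so $\|Ay\|\ge e^{-\gamma}\theta/2$. The identity $W^\top y=\sigma x$ reads $Ay=\sigma A_*^\top x$. Hence $\sigma_d(W)\ge e^{-\gamma}\theta/(2\|A_*\|)$.

Altogether, $\kappa(A_*\bar A^{-1})=\kappa(DW)\le4e^{4\gamma}\theta^{-2}\kappa(A_*)\le5\theta^{-2}\kappa(A_*)$. ∎

## 5 A Generalization Lemma for $k$-Updates

This section contains the statistical core of the paper.

**Lemma 5.1.** *There is an absolute constant $C$ such that the following holds. Let $X$ consist of $n\ge2$ i.i.d. samples from a distribution $P$ on the unit sphere. Let $k\in[d]$ and $\delta\in(0,\frac12)$, and suppose that*
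$$\tau\stackrel{\rm def}{=}\sqrt{Cd\log^5(n/\delta)/n}\le1 .$$
*Then, with probability at least $1-\delta$, for every $k$-update $A$ of $X$, every $j\in[d]$ and every projection $\Pi$ of rank $j$,*
$$\big|\operatorname{tr}\Pi\big(M_P(A)-M_X(A)\big)\big|\le\tau\sqrt{j(j+k)}+\tau^2(j+k). \tag{5.1}$$

The idea is that a random set of $O(d\log d)$ sample points, suitably weighted, determines $A^\top A$ up to a constant factor. Only $O(k\log d)$ of the weights need to differ from $1$. All the ill-conditioning of $A$ is therefore carried by a few real parameters, and what remains is bounded and of low rank.

We need two tools, both proved in Appendix D.

**Lemma 5.2.** *Let $z_1,\dots,z_N\in\mathbb{R}^m$ be unit vectors, $r\ge1$ and $t\in(0,1]$. On these points, the class $\{z\mapsto\sqrt{z^\top Qz}: 0\preceq Q\preceq7I,\ \operatorname{tr}Q\le r\}$ has a $2t$-cover whose size has logarithm at most*
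$$t^{-2}\,(r\log(7m)+1)\,\log(1+4N/t).$$

**Lemma 5.3.** *Let $n\ge2$, $\delta\in(0,\frac12)$, and let $\mathcal F$ be a class of $[0,1]$-valued functions. Suppose that on any $2n$ points, and for every $t\in[\frac1{2n},1]$, it has a $t$-cover of size at most $e^{D/t^2}$. Then for i.i.d. $x_1,\dots,x_n$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\Big|\sqrt{\mathbb{E}f^2}-\sqrt{\tfrac1n\textstyle\sum_if(x_i)^2}\Big|\le O\Big(\log n\cdot\sqrt{\tfrac{D+\log(n/\delta)}n}\Big).$$

### 5.1 Covering the Updates

Fix $m\ge d$, an integer $p$ with $k\le p\le m$, and a matrix $U\in\mathbb{R}^{d\times m}$. For $w\in\mathbb{R}^m$, let $U_w=U\operatorname{diag}(w)$. Call a pair $(A,w)$ *admissible* if

- $\operatorname{rank}(A^\top A-I)\le2k$,
- at most $p$ entries of $w$ differ from $1$, and
- $R=AU_w$ satisfies $\frac1{16}I\preceq RR^\top\preceq7I$.

Let $\mathcal F_j$ be the class of functions $u\mapsto\|\Pi u^A\|$, where $\Pi$ has rank $j$ and $A$ belongs to an admissible pair.

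**Claim 5.4.** *On any $N\ge m$ unit vectors and for every $t\in(0,1]$, the class $\mathcal F_j$ has a $t$-cover whose size has logarithm $O\big((j+p)\,t^{-2}\log^2(N/t)\big)$.*

*Proof.* Let $(A,w)$ be admissible, so that $U_w$ has rank $d$. For a unit vector $u$, define

$$q_w(u)=U_w^\top\operatorname{adj}(U_wU_w^\top)\,u \qquad\text{and}\qquad z_w(u)=q_w(u)/\|q_w(u)\|\in\mathbb{R}^m .$$

Then $U_wz_w(u)$ is a positive multiple of $u$. Also, $z_w(u)$ lies in the row space of $U_w$, which equals that of $R$. With $z=z_w(u)$, it follows that

$$\|\Pi u^A\|=\frac{\|\Pi Rz\|}{\|Rz\|}\qquad\text{and}\qquad\|Rz\|\ge\tfrac14 . \tag{5.2}$$

Let $u_1,\dots,u_N$ be the given points. We first cover the vectors $z_w(u_i)$, and then the two quadratic forms in (5.2).

*Step 1.* Fix a set of $p$ coordinates outside which $w$ equals $1$. There are at most $m^p$ such sets. For each $i\in[N]$, each $l\in[m]$ and each multiple $c\in[0,1]$ of $t/m$, consider

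$$q_w(u_i)_l\qquad\text{and}\qquad q_w(u_i)_l^2-c^2\|q_w(u_i)\|^2 .$$

These are polynomials of degree at most $4d$ in the $p$ free entries of $w$. Their signs determine every coordinate of every $z_w(u_i)$ within $t/m$.

Choose one admissible representative of each sign pattern that has one. By Lemma 2.2, this yields $\exp(O(p\log(N/t)))$ tuples of unit vectors $(\bar z_1,\dots,\bar z_N)$. For every admissible pair, one of these tuples satisfies $\|z_w(u_i)-\bar z_i\|\le t$ for all $i$.

*Step 2.* The matrix $K=R^\top R$ satisfies $0\preceq K\preceq7I$ and

$$K-U^\top U=U_w^\top(A^\top A-I)U_w+(U_w^\top U_w-U^\top U).$$

The first term has rank at most $2k$. The second is supported on $p$ rows and $p$ columns, so it has rank at most $2p$.

Fix one admissible pair, and call its matrix $K_*$. For any other admissible pair, $K-K_*$ has norm at most $7$ and rank at most $4k+4p\le8p$. Split it into its positive and negative parts, $K-K_*=Q_+-Q_-$, and let $Q_0=R^\top\Pi R$. Each of $Q_0,Q_+,Q_-$ lies between $0$ and $7I$ and has trace at most $r=7(j+8p)$.

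*Step 3.* Let $b_0,b_+,b_-,b_*\in[0,3]$ be the values of $\sqrt{z^\top Qz}$ at $z=z_w(u_i)$ for $Q=Q_0,Q_+,Q_-,K_*$. By (5.2),

$$\|\Pi u_i^A\|=\frac{b_0}{\sqrt{\max\{1/16,\ b_*^2+b_+^2-b_-^2\}}} .$$

The right side is an $O(1)$-Lipschitz function on $[0,3]^4$.

Replacing $z_w(u_i)$ by $\bar z_i$ changes each of the four arguments by at most $3t$. After this replacement, $b_*$ is determined by the tuple. The other three arguments are covered by Lemma 5.2 on the points $\bar z_i$, with the cover clipped to $[0,3]$.

This gives an $O(t)$-cover whose size has logarithm $O(p\log(N/t)+r\,t^{-2}\log^2(N/t))$. Rescaling $t$ by a constant completes the proof. ∎

### 5.2 Proof of Lemma 5.1

Let $L=\log(n/\delta)$, $m=\lceil80d\log(8d)\rceil$ and $p=\min\{m,\lfloor16km/d\rfloor\}$. For large $C$, the assumption $\tau\le1$ implies $m=O(dL)$, $p=O(kL)$ and $n\ge2m$.

For the analysis only, draw $J=(J_1,\dots,J_m)$ uniformly from $[n]^m$, independently of $X$. Let $U$ have columns $\sqrt{d/m}\,u_{J_l}$. Let $Y$ be the subsample of the $n'\ge n-m$ points whose indices were not drawn.

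**A uniform bound on $Y$.** Condition on $J$ and on the drawn points. The classes $\mathcal F_j$ are then fixed, and $Y$ is an i.i.d. sample. By Claim 5.4, Lemma 5.3 applies to $\mathcal F_j$ with $D=O((j+k)L^3)$.

Note that $\operatorname{tr}\Pi M_P(A)=d\,\mathbb{E}\|\Pi u^A\|^2$. Take a union bound over $j$ and let $C$ be large. We obtain an event $\mathcal E$ of probability at least $1-\delta/2$ on which

$$\Big|\sqrt{\operatorname{tr}\Pi M_P(A)}-\sqrt{\operatorname{tr}\Pi M_Y(A)}\Big|\le\frac\tau4\sqrt{j+k} \tag{5.3}$$

for all admissible $(A,w)$, all $j$, and all $\Pi$ of rank $j$.

**Each $k$-update is often admissible.** Now fix $X$ and a $k$-update $A$ of $X$. Say that $J$ is *good for $A$* if

1. $\frac14I\preceq\frac dm\sum_lu_{J_l}^A(u_{J_l}^A)^\top\preceq\frac74I$, and
2. at most $p$ values of $l$ have $\|Au_{J_l}\|\notin[\frac12,2]$.

Each condition fails with probability at most $\frac14$, by Lemma 2.1 and Markov's inequality respectively. So $J$ is good with probability at least $\frac12$.

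Suppose that $J$ is good. Set $w_l=1$ if $\|Au_{J_l}\|\in[\frac12,2]$, and $w_l=1/\|Au_{J_l}\|$ otherwise. The $l$-th column of $AU_w$ is then $\sqrt{d/m}\,u^A_{J_l}$ times a number in $[\frac12,2]$. Hence $(A,w)$ is admissible.

Moreover,

$$n'\big(M_Y(A)-M_X(A)\big)=(n-n')M_X(A)-d\sum_{i\text{ drawn}}u_i^A(u_i^A)^\top .$$

Both terms on the right are positive semidefinite with norm at most $\frac74m$. Thus $\|M_Y(A)-M_X(A)\|\le4m/n\le\tau^2/2$, and in particular $\operatorname{tr}\Pi M_Y(A)\le4j$.

If $\mathcal E$ also holds, then (5.3) gives

$$|\operatorname{tr}\Pi(M_P(A)-M_X(A))|\le\tau\sqrt{j(j+k)}+\frac{\tau^2}{16}(j+k)+\frac{\tau^2}2j ,$$

which implies (5.1).

**Conclusion.** If $X$ has a $k$-update that violates (5.1), then $\mathcal E$ fails with conditional probability at least $\frac12$. Such samples $X$ therefore have probability at most $\delta$. ∎

## 6 Approach 2: Recursive Regularization

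We call `Scale` a logarithmic number of times, each time on fresh samples. The samples are first mapped through the current transform, so each regularizer is centered at the previous output.

---
**Algorithm 2** `LearnForster`$(\alpha,\varepsilon,\delta)$

1. Set $S\leftarrow\lceil\log_2d\rceil$, $\theta\leftarrow\varepsilon/(9S)$ and $T_0\leftarrow I$.
2. Set $n\leftarrow\lceil C'd\,\theta^{-2}\log^5\frac d{\varepsilon\delta}\rceil$, for a large absolute constant $C'$.
3. For $s=1$ to $S$:
   - Draw fresh $x_1,\dots,x_n\sim P$ and let $X_s=(x_1^{T_{s-1}},\dots,x_n^{T_{s-1}})$.
   - Set $A_s\leftarrow$ `Scale`$(X_s,\ \alpha+(9s-4)\theta,\ \theta)$ and $T_s\leftarrow A_sT_{s-1}$.
4. Return $T_S$.
---

> **Theorem 2** (`LearnForster`). *Under assumption (3.1), with probability at least $1-\delta$, `LearnForster`$(\alpha,\varepsilon,\delta)$ halts and outputs an $(\alpha+\varepsilon)$-Forster transform of $P$. It uses*
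> $$O\Big(\frac d{\varepsilon^2}\cdot\log^3d\cdot\log^5\frac d{\varepsilon\delta}\Big)$$
> *samples. On the same event, the calls to `Scale` make $\widetilde O\big(d\,\varepsilon^{-2}(1+\log\kappa(A^\circ))\big)$ iterations in total. Each iteration takes $O(nd^2)$ arithmetic operations and $O(1)$ eigendecompositions.*

*Remark* 6.1. If $P$ is uniform on a finite point set, the algorithm reads only $\widetilde O(d/\varepsilon^2)$ random points, whatever the size of the set.

### 6.1 Proof of Theorem 2

Let $k_s=\lceil d/2^s\rceil$ and $\eta_s=\alpha+9s\theta\le\frac12$. We prove by induction that, except with probability $s\delta/S$,

$$M_P(T_s)\text{ is }(k_s,\eta_s)\text{-balanced}\qquad\text{and}\qquad\kappa(A^\circ T_s^{-1})\le(5/\theta^2)^s\kappa(A^\circ). \tag{6.1}$$

For $s=0$ this holds because $\operatorname{tr}M_P(I)=d$.

For $s\ge1$, condition on the earlier rounds and assume (6.1) for $s-1$. Write $X=X_s$, $k=k_{s-1}$, $M=M_P(T_{s-1})$ and $A_*=A^\circ T_{s-1}^{-1}$. For large $C'$, each of the following events fails with probability at most $\delta/(3S)$.

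1. $-\theta(M+I)\preceq M_X(I)-M\preceq\theta(M+I)$. This is Lemma 2.1 with $y=\sqrt d\,(M+I)^{-1/2}x^{T_{s-1}}$.
2. $\|M_X(A_*)-I\|\le\alpha+\theta$. This is Lemma 2.1 with $y=\sqrt d\,x^{A^\circ}$.
3. The conclusion of Lemma 5.1 holds for the law of $x^{T_{s-1}}$, with $\tau\le\theta/5$.

Suppose that all three hold. By the first, $M_X(I)$ is $(k,\eta_{s-1}+3\theta)$-balanced. Together with the second, this lets us apply Lemma 4.1 with $\eta=\eta_{s-1}+3\theta$. The required weight $\lambda=\eta+2\theta$ is exactly the one that Algorithm 2 uses.

Hence $A_s$ is a $k$-update of $X$, and $\|M_X(A_s)-I\|\le\eta_{s-1}+8\theta$. Lemma 4.1(d) gives the second half of (6.1).

Now let $\Pi$ have rank $j\ge k_s\ge k/2$. Then

$$|\operatorname{tr}\Pi(M_P(T_s)-I)|\overset{①}{\le}(\eta_{s-1}+8\theta)j+\tau\sqrt{j(j+k)}+\tau^2(j+k)\overset{②}{\le}(\eta_{s-1}+8\theta+5\tau)j\le\eta_sj .$$

Here ① uses the third event, and ② uses $j+k\le3j$ and $\tau\le1$. This proves (6.1).

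Since $k_S=1$ and $\eta_S=\alpha+\varepsilon$, the matrix $T_S$ is an $(\alpha+\varepsilon)$-Forster transform. The number of samples is $Sn$. By Lemma 4.1(a) and (6.1), each round makes at most $24d\theta^{-2}\big(\log\kappa(A^\circ)+S\log(5/\theta^2)\big)$ updates. ∎

# Appendix

## A Other Related Work

**Computing Forster transforms.** Hardt and Moitra [11] gave a polynomial-time algorithm for a given point set, and Jambulapati, Li and Tian [13] gave a much faster one. Diakonikolas, Tzamos and Kane [6] gave a strongly polynomial algorithm, which also exploits the monotone effect of rescaling a subspace (compare Fact 2.4). We have not tried to optimize the running time of `Scale`.

**Techniques.** Describing a hypothesis through a few sample points is the idea of sample compression [18]. Uniform subsamples serve as coarse spectral sketches in [4]. Lemma 5.2 follows Zhang's conversion of mistake bounds into covers [23], applied to the matrix exponentiated gradient update [21]. Lemma 5.3 is a two-sided variant of the optimistic rates of [19]. Kehne [14] uses corrections of decreasing size on fresh samples to select proportional committees.

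**Tyler's estimator.** Theorem 1(b) concerns the worst approximate transform of the sample. We do not know whether the exact transform of the sample, when it exists, attains the rate of Theorem 2.

## B Approach 1: Plug-in

> **Theorem 1** (plug-in). *Let $\varepsilon,\delta\in(0,\frac12)$, let $C$ be a large absolute constant, and let $X$ consist of $n$ i.i.d. samples from $P$.*
>
> *(a) If $n\ge Cd^2\varepsilon^{-2}\log^5\frac d{\varepsilon\delta}$, then for every $P$, with probability at least $1-\delta$, every $\varepsilon$-Forster transform of $X$ is a $2\varepsilon$-Forster transform of $P$.*
>
> *(b) For every $n\ge Cd\varepsilon^{-2}\log d$, there is a $P$ that has $\alpha$-Forster transforms for all $\alpha>0$, such that with probability at least $\frac23$, some $\varepsilon$-Forster transform $A$ of $X$ has $\|M_P(A)-I\|\ge d^2/(40n)$.*

*Proof.* (a) Normalize the samples. For $k=d$, properties 2 and 3 of Definition 3.2 hold trivially. Apply Lemma 5.1 with $j=1$, noting that $\tau\sqrt{d+1}\le\varepsilon/2$.

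(b) Let $q=d/(8n)$. To sample from $P$, pick $i\in[d]$ uniformly. If $i<d$, output $e_i+e_d$ with probability $q$. In all other cases output $e_i$.

Consider $A=\operatorname{diag}(a_1,\dots,a_{d-1},1)$ with each $a_i\in\{\beta,1/\beta\}$, and let $\beta\to0$. Then $(e_i+e_d)^A$ tends to $e_i$ if $a_i=1/\beta$, and to $e_d$ if $a_i=\beta$. Choosing every $a_i=1/\beta$ gives $M_P(A)\to I$, so $P$ has the required transforms.

Now choose $a_i=\beta$ exactly for those $i$ such that $e_i+e_d$ does not occur in $X$. Then $M_X(A)\to\operatorname{diag}(dN_i/n)$, where $N_i$ counts how often $i$ was picked. By Lemma 2.1, this limit is within $\varepsilon/2$ of $I$ with probability at least $0.99$.

The expected number of samples of the form $e_i+e_d$ is $(d-1)/8$. By Markov's inequality, with probability at least $\frac34$, at least $(d-1)/2$ indices have $a_i=\beta$. In that case

$$\lim_{\beta\to0}M_P(A)_{dd}\ge1+\frac{q(d-1)}2\ge1+\frac{d^2}{32n}.$$

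A small enough $\beta$ gives the claim. ∎

## C The Lower Bound

> **Theorem 3** (lower bound). *Let $\varepsilon\le\frac1{100}$ and let $d$ be larger than an absolute constant. An algorithm that finds an $\varepsilon$-Forster transform of every nondegenerate centered Gaussian from $n$ samples, with probability at least $\frac23$, needs $n=\Omega(d/\varepsilon^2)$.*

*Proof.* Let $A$ be an $\varepsilon$-Forster transform of $P=N(0,\Sigma)$. We first show that

$$\kappa(A\Sigma A^\top)\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2<1+5\varepsilon . \tag{C.1}$$

After a rotation, $A\Sigma A^\top=\operatorname{diag}(a_1^2,\dots,a_d^2)$ with $a_1\ge\dots\ge a_d>0$. The diagonal entries of $M_P(A)$ are $\mu_i=d\,\mathbb{E}\big[a_i^2g_i^2/\sum_la_l^2g_l^2\big]$, where $g\sim N(0,I)$.

Write $(g_1,g_d)=r(\cos\phi,\sin\phi)$, and put

$$Z=\sum_{1<l<d}a_l^2g_l^2,\qquad q=a_1^2\cos^2\phi+a_d^2\sin^2\phi,\qquad h=\frac{a_1\cos^2\phi-a_d\sin^2\phi}q .$$

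Then $\mu_1/a_1-\mu_d/a_d=d\,\mathbb{E}\big[h\cdot\frac{r^2q}{r^2q+Z}\big]$.

We have $\mathbb{E}h=0$, because $\mathbb{E}[a_1\cos^2\phi/q]=\mathbb{E}[a_d\sin^2\phi/q]=1/(a_1+a_d)$. As $\cos^2\phi$ increases, $h$ changes sign once, from negative to positive. For fixed $r$ and $Z$, the second factor is nondecreasing in $\cos^2\phi$. So the expectation is nonnegative. This gives $a_1/a_d\le\mu_1/\mu_d$, and (C.1) follows.

Next, take $e^{\Omega(d)}$ unit vectors whose pairwise inner products are at most $\frac12$ in absolute value, and let $\Sigma_v=I+10\varepsilon vv^\top$. For two such vectors $v\ne v'$, the ratio $x^\top\Sigma_vx/x^\top\Sigma_{v'}x$ is at least $1+7\varepsilon$ at $x=v$ and at most $1/(1+7\varepsilon)$ at $x=v'$.

If one matrix $A$ satisfied (C.1) for both covariances, this ratio would vary by a factor less than $(1+5\varepsilon)^2$. So a successful output identifies $v$. Since $\mathrm{KL}(N(0,\Sigma_v)\,\|\,N(0,I))\le25\varepsilon^2$, Fano's inequality gives $25n\varepsilon^2+\log2\ge\Omega(d)$. ∎

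## D Missing Proofs for Section 5

### D.1 Proof of Lemma 5.2

Given $Q$, we build an approximation $\widehat Q$, starting from $\widehat Q=I/m$. Suppose that for some $i$, the numbers $q=z_i^\top Qz_i$ and $\hat q=z_i^\top\widehat Qz_i$ satisfy $|\sqrt q-\sqrt{\hat q}|>2t$.

Pick a positive multiple $a$ of $t$ that lies between $\sqrt q$ and $\sqrt{\hat q}$ and is within $t$ of $\sqrt q$. Then $a\le4$ and $|a-\sqrt{\hat q}|\ge t$. Update

$$\widehat Q\leftarrow\exp\big(\log\widehat Q+\beta z_iz_i^\top\big),\qquad\text{where }\beta=\log(a^2/\hat q).$$

The potential $\operatorname{tr}(Q\log Q-Q\log\widehat Q-Q+\widehat Q)$ is nonnegative by Klein's inequality. Initially it is at most $r\log(7m)+1$. By the Golden–Thompson inequality, one update changes it by at most

$$-\beta q+(e^\beta-1)\hat q\overset{①}{\le}-\beta a^2+a^2-\hat q\overset{②}{\le}-(a-\sqrt{\hat q})^2\le-t^2 .$$

Here ① uses $\beta(q-a^2)\ge0$, and ② uses $\beta\ge2(1-\sqrt{\hat q}/a)$.

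So the process stops after at most $(r\log(7m)+1)/t^2$ updates. The final $\widehat Q$ is determined by the sequence of pairs $(i,a)$, and each pair has at most $4N/t$ possible values. The possible final matrices form the required cover. ∎

### D.2 Proof of Lemma 5.3

Write $\|f\|_P=\sqrt{\mathbb{E}f^2}$, and write $\|f\|_X$ for its empirical version. Let $X'$ be an independent copy of the sample $X$. For a fixed $f$ with $\|f\|_P>0$,

$$\mathbb{E}(\|f\|_{X'}-\|f\|_P)^2\le\frac{\operatorname{Var}(f^2)}{n\|f\|_P^2}\le\frac1n ,$$

and the left side is zero if $\|f\|_P=0$. Chebyshev's inequality therefore gives, for every $\xi>0$,

$$\Pr\Big[\sup_f\big|\|f\|_P-\|f\|_X\big|>\xi+\tfrac2{\sqrt n}\Big]\le2\Pr\Big[\sup_f\big|\|f\|_X-\|f\|_{X'}\big|>\xi\Big].$$

Condition on the $2n$ points, and swap each pair $(x_i,x_i')$ according to an independent random sign $\epsilon_i$. View functions as vectors in $\mathbb{R}^{2n}$ with Euclidean norm $\|\cdot\|$, and let $Z(g)=\sum_i\epsilon_i(g(x_i)-g(x_i'))$. For $f\neq0$, after the swaps,

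$$\big|\|f\|_X-\|f\|_{X'}\big|\le\frac{|Z(f^2)|}{\sqrt n\,\|f\|}.$$

By Hoeffding's inequality, each fixed $g$ satisfies $|Z(g)|\le2\|g\|\sqrt y$ except with probability $2e^{-y}$.

Let $\ell=\lceil\log_2n\rceil$ and $t_l=2^{-l}$. Set $f_0=0$. For $1\le l\le\ell$, let $f_l=(c_l-t_l)_+$, where $c_l$ approximates $f$ in the $t_l$-cover. Then $0\le f_l\le f\le f_l+2t_l$.

It follows that $g_l=f_l^2-f_{l-1}^2$ satisfies $\|g_l\|\le8t_l\|f\|$. As $f$ varies, $g_l$ takes at most $e^{2D/t_l^2}$ values. Apply Hoeffding's inequality to all of them with $y=2D/t_l^2+\log(4\ell/\delta)$. With probability at least $1-\delta/2$, for all $f$ and $l$,

$$|Z(g_l)|\le16\|f\|\sqrt{2D+\log(4\ell/\delta)} .$$

Finally, $|Z(f^2-f_\ell^2)|\le4t_\ell\sqrt{2n}\,\|f\|\le4\|f\|$. Summing over $l$, we may take

$$\xi=\frac{16\ell\sqrt{2D+\log(4\ell/\delta)}+4}{\sqrt n}. \qquad ∎$$

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS*, 2018.

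[2] J. Alman, S. Patel, and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[3] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 1998.

[4] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[5] I. Diakonikolas, D. M. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.

[6] I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*, 2023.

[7] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

[8] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

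[9] C. Franks and A. Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. *COLT*, 2020.

[10] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[11] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[12] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. *FOCS*, 2020.

[13] A. Jambulapati, J. Li, and K. Tian. Radial isotropic position via an implicit Newton's method. arXiv:2504.05687, 2025.

[14] G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.

[15] A. R. Klivans, S. Patel, K. Stavropoulos, and A. Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005, 2026.

[16] L. C. Lau and A. Ramachandran. Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751, 2025.

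[17] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.

[18] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[19] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[21] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.

[22] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 1987.

[23] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
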